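# Efficiency of classification of time-varying autoregressions using optimized wavelet periodograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet classifiers for non-stationary time series leave the choice of wavelet to the user. We determine how close the best choice brings them to the Bayes rule. The two groups are contiguous Gaussian time-varying autoregressions of order $q\ge2$, with at most $B$ stationary segments and bounded spectral dynamic range. The classifier is linear in the non-decimated periodograms of $K$ compactly supported orthonormal wavelets, with weights defined in rescaled time. When wavelets and weights are optimized for the groups at hand, the worst-case Pitman efficiency has exact order $\min(1,K/\rho)$, where $\rho=B\log\{1+q/(B\log_2q)\}$. For one wavelet this order is $1/\log q$ under stationarity and $(\log q)/q$ under unrestricted time variation. One wavelet can approach full efficiency for every pair of groups if and only if $q\le2$. The best single Daubechies wavelet can have efficiency $O(\exp(-c\sqrt q))$, whereas pooling the first $\lceil(q^{\log_23}+1)/2\rceil$ of them always gives efficiency one.

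**Keywords:** Asymptotic relative efficiency, choice of wavelet, discrimination, non-decimated wavelet transform, time-varying autoregression.

## 1 Introduction

Seismic and EEG recordings are often assigned to groups according to how their variance is spread over time and scale. Fryzlewicz and Ombao (2009) gave this practice a rigorous basis in the locally stationary wavelet model of Nason, von Sachs and Kroisandt (2000), by proving consistency of a rule built on the bias-corrected wavelet periodogram. They close by suggesting that the wavelet itself be tuned to the classification task. We ask what such tuning can achieve. A wavelet periodogram has only one ordinate per scale at each time, and every scale is generated by the same filter. On the other hand, that filter may be arbitrarily long. Is this enough freedom to match the likelihood ratio?

Our main contribution is an answer for contiguous Gaussian time-varying autoregressions and rules that are linear in the periodogram. For bounded spectral dynamic range, we give matching upper and lower bounds on the worst-case efficiency of the best $K$ wavelets. The bounds are uniform in $K$, the autoregressive order and the number of stationary segments. We also show that selecting one member of the Daubechies family can lose almost all of the efficiency, while pooling finitely many members loses none.

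Several authors have worked on this type of classifier. Maharaj and Alonso (2007) discriminate using wavelet variances, and Krzemieniewska, Eckley and Fearnhead (2014) adjust the distance of Fryzlewicz and Ombao for the variability of the spectral estimates. Gott and Eckley (2013) study the effect of the wavelet on spectral estimation. Outside the wavelet domain, Sakiyama and Taniguchi (2004) use an approximate Gaussian likelihood, and Qian, Ding and Li (2025) prove consistency of a rule based on time-varying autoregressive coefficients.

Adapting a transform to labelled signals is also an established idea. Saito and Coifman (1995) search a library of bases. Closest to our question are Mallet et al. (1997) and Neumann, Schnörr and Steidl (2005), who optimize the wavelet filter numerically for classification. We know of no earlier bound, in either direction, on the efficiency of the optimized filter relative to the Bayes rule.

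Section 2 describes the model. Section 3 defines the rules and states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The model

### 2.1 Definition

We compare classifiers on contiguous groups, as in Zhang and Taniguchi (1994). Below, a piecewise continuous function has finitely many discontinuities and has one-sided limits everywhere.

**Definition 2.1.** *A pair of order $q$ is specified by real piecewise continuous functions $a_s,\alpha_s$ on $[0,1]$, $s=0,\dots,q$. In group $\Pi_1$,*
$$\sum_{s=0}^qa_s(t/T)X_{t-s}=\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$
*where $X_t=0$ for $t\le0$ and the $\epsilon_t$ are independent $N(0,1)$. In group $\Pi_2$, each $a_s$ is replaced by $a_s+T^{-1/2}\alpha_s$. The groups have equal prior probabilities.*

Write (2.1) as $\mathbf A_TX=\epsilon$. Put $a(z,\omega)=\sum_sa_s(z)e^{-\mathrm is\omega}$, define $\alpha(z,\omega)$ likewise, and let
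$$f=|a|^{-2},\qquad v=2\operatorname{Re}(\bar a\alpha).$$
Thus $f$ is the local spectral density of $\Pi_1$. The function $v$ is the limiting normalized difference between the reciprocal spectra of the groups, and is a cosine polynomial in $\omega$ of degree at most $q$. All pairs are required to satisfy the following stability and non-degeneracy condition.

**Assumption 2.1.** *$|a|$ is bounded away from zero, $\mathbf A_T^{-1}$ is bounded in operator norm uniformly in $T$, and $v$ does not vanish almost everywhere.*

If $a=1$, then $\Pi_1$ is white noise, and every nonzero cosine polynomial of degree at most $q$ with piecewise continuous coefficients occurs as $v$.

A pair has *$B$ segments* if all $a_s,\alpha_s$ are constant on each interval of a partition of $[0,1]$ into at most $B$ intervals. The value $B=\infty$ imposes no restriction. The *dynamic range* of a pair is $\kappa=\sup f/\inf f$. With $d\mu=d\omega/2\pi$ on the circle, let
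$$\langle F,G\rangle=\int_0^1\!\!\int FG\,d\mu\,dz,\qquad\langle F,G\rangle_f=\langle Ff,Gf\rangle,$$
and denote the corresponding norms by $\|\cdot\|$ and $\|\cdot\|_f$.

### 2.2 Wavelet periodogram

By a *wavelet* we mean a real, compactly supported orthonormal wavelet with a finite low-pass filter $H$. The function $p=|H|^2-1$ is then a cosine polynomial with odd harmonics only, and satisfies $|p|\le1$ and $p(0)=1$. Conversely, every such polynomial with $|p|<1$ on $(0,\pi)$ comes from a wavelet [Daubechies (1992), Chapter 6]. Only $p$ will matter, so we also call $p$ a wavelet.

We number the scales $j=1,2,\dots$ from the finest. The discrete wavelet vector $\psi_j$ has squared gain
$$|\hat\psi_j|^2=2R_{j-1}-R_j,\qquad R_j(\omega)=\prod_{l=0}^{j-1}\{1+p(2^l\omega)\},\quad R_0=1.\tag{2.2}$$
The wavelet periodogram is $I^\psi_{j,k}=|\sum_tX_t\psi_{j,t-k}|^2$, computed with periodic boundary conditions.

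## 3 Classification method

Let $\mathcal W$ be a finite set of wavelets. A *linear rule* based on $\mathcal W$ has three steps.

1. Fix a number of scales $J$ and real piecewise continuous weights $b_{\psi,j}(z)$.
2. Compute $Y_T=T^{-1/2}\sum_{\psi\in\mathcal W}\sum_{j\le J}\sum_{k\le T}b_{\psi,j}(k/T)I^\psi_{j,k}$.
3. Assign the series according to the side of a threshold on which $Y_T$ falls.

The *symbol* of the rule is $F(z,\omega)=\sum_{\psi,j}b_{\psi,j}(z)|\hat\psi_j(\omega)|^2$. The next result is of a standard kind; $\Phi$ denotes the normal distribution function.

**Proposition 3.1.** *If $\|F\|>0$, the misclassification probability of the rule with its best threshold converges to $\Phi\{-|\langle F,v\rangle_f|/(\sqrt8\,\|F\|_f)\}$. That of the Bayes rule converges to $\Phi(-\|v\|_f/\sqrt8)$.*

The Pitman efficiencies of $\mathcal W$ and of the best $K$ wavelets are therefore
$$\operatorname{eff}(\mathcal W)=\sup_F\frac{\langle F,v\rangle_f^2}{\|F\|_f^2\,\|v\|_f^2},\qquad\operatorname{eff}_K=\sup_{\#\mathcal W\le K}\operatorname{eff}(\mathcal W),\tag{3.1}$$
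where $F$ ranges over the nonzero symbols of rules based on $\mathcal W$. The reciprocal of the efficiency is the factor by which the series must be lengthened to match the Bayes error.

### 3.1 Remarks on the methodology

*Relation to the quadratic distance.* Fryzlewicz and Ombao compare two squared distances from the corrected periodogram. The quadratic terms cancel, which leaves an affine function of $I^\psi_{j,k}$. Bias correction, weighting of the distance and the choice of discriminating set only change its coefficients. In (3.1), these coefficients are chosen in the best possible way.

*Unrestricted weights.* Suppose that $a=1$ and $B=1$. Let $Y$ be any non-degenerate linear combination of those periodogram ordinates of $K$ wavelets that are unaffected by the boundary. The wavelets, scales and weights may now depend on $T$ arbitrarily. We show in Appendix A.1 that, uniformly over such $Y$,
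$$(E_1Y-E_2Y)^2/\operatorname{Var}_1Y\le\operatorname{eff}_K\,\|v\|^2/2+o(1).\tag{3.2}$$
For the log-likelihood ratio, the left side tends to $\|v\|^2/2$.

### 3.2 Main result

For $q\ge2$, put
$$\nu=q/\log_2q,\qquad\rho=B\log(1+\nu/B),$$
with $\rho=\nu$ if $B=\infty$. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

**Theorem 3.1.** *Let $q\ge2$, $K\ge1$ and $B\in\{1,2,\dots,\infty\}$.*

*(i) Every pair of order $q$ with $B$ segments and dynamic range $\kappa$ satisfies*
$$\operatorname{eff}_K\ge\frac K{K+C\kappa^2\rho}.$$

*(ii) Some pair of order $q$ with $B$ segments, in which $\Pi_1$ is white noise, satisfies*
$$\operatorname{eff}_K\le CK/\rho.$$

For bounded $\kappa$, the worst-case efficiency thus has exact order $\min(1,K/\rho)$. The number of wavelets needed to guarantee any fixed efficiency in $(0,1)$ has order $\rho$. This order is $B\log q$ when $B\le\sqrt q$, and $q/\log q$ when $B\ge\nu$.

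**Theorem 3.2.** *A pair of order $q\ge1$ with $B$ segments has $\operatorname{eff}_K=1$ whenever $K\ge\min\{\lceil q/2\rceil,\,B(1+\lfloor\log_2q\rfloor)\}$. There is a pair of order 3 with constant coefficients and $\operatorname{eff}_1<1$. Hence $\operatorname{eff}_1=1$ for all pairs of order $q$ if and only if $q\le2$.*

To see where the logarithm comes from, sort the lags into layers according to the power of two that divides them. There are about $\log_2q$ layers. If $p$ is a small multiple of a function $u$, except near $0$ and $\pi$, then $R_{m+1}-R_m$ is nearly proportional to $u(2^m\omega)$. A wavelet with an almost flat filter can therefore read one chosen pattern from every layer. Part (ii) of Theorem 3.1 says that, with few segments, no filter does essentially better in the worst case.

Under unrestricted time variation, this argument guarantees only the order $K/q$. The additional factor $\log q$ in part (i) needs a second construction, in which about $\log q$ scales read different parts of the same layer.

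### 3.3 Restriction to the Daubechies family

Let $\mathcal D_N$ be a Daubechies wavelet with $N$ vanishing moments, of any phase.

**Theorem 3.3.** *Let $q\ge1$.*

*(i) If $2K-1\ge q^{\log_23}$, then $\operatorname{eff}(\{\mathcal D_1,\dots,\mathcal D_K\})=1$ for every pair of order $q$. In particular, $\operatorname{eff}(\{\mathcal D_N\})>0$ for some $N\le K$.*

*(ii) Some pair of order $q$ with constant coefficients, in which $\Pi_1$ is white noise, satisfies*
$$\sup_{N\ge1}\operatorname{eff}(\{\mathcal D_N\})\le C\exp(-c\sqrt q).$$

For the pair in (ii), with $q\ge2$, Theorem 3.1 supplies a single wavelet with efficiency at least $c/\log q$.

## 4 Applications of the results

### 4.1 Groups that differ at lag one

Both simulation designs of Fryzlewicz and Ombao have $a_0=1$ and order at most two, and their groups differ only in $a_1$. In the contiguous versions of these designs,
$$v=2\alpha_1(z)\{a_1(z)+(1+a_2)\cos\omega\},\qquad a_2\in\{0,\,0.81\}.$$
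For the Haar wavelet, $|\hat\psi_1|^2=1-\cos\omega$ and $\sum_j2^{-j}|\hat\psi_j|^2=1$ in $L^2$. Haar therefore has efficiency one in both designs.

Conversely, efficiency one for a given wavelet requires $\cos\omega$ to be a limit of linear combinations of its $R_j$. Identity (A.2) below, with $m=0$, then forces $p=\cos\omega$. So no other Daubechies wavelet is fully efficient here, including the wavelet $\mathcal D_{10}$ used in those simulations.

### 4.2 General groups of order two

The first two Daubechies wavelets have $p_1=\cos\omega$ and $p_2=(9\cos\omega-\cos3\omega)/8$, and
$$\cos2\omega=\{1+p_1(\omega)\}p_1(2\omega)-5p_1(\omega)+4p_2(\omega).$$
The total energy, two Haar scales and one scale of $\mathcal D_2$ therefore reproduce the symbol of the Bayes rule for every pair of order two.

## 5 Discussion

For linear rules and contiguous Gaussian autoregressions, we have found the order of the worst-case loss that remains after the wavelets have been optimized. Three matters remain open.

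1. The efficiencies refer to known groups, and we have not bounded the lengths of the filters that approach them. Learning these filters from a small training set is a separate problem.
2. The results do not cover nonlinear functions of the periodogram, or error exponents for groups that stay a fixed distance apart.
3. We do not claim that the factor $\kappa^2$ in Theorem 3.1, or the exponents $\log_23$ and $1/2$ in Theorem 3.3, are the best possible.

## Appendix. Proofs

### A.1 Proof of Proposition 3.1 and of (3.2)

We use an elementary version of the matrix calculus of Dahlhaus (2000). Consider functions $G=\sum_sG_s(z)e^{-\mathrm is\omega}$ with real piecewise continuous $G_s$ and $\sum_s\sup|G_s|<\infty$. Let $\mathbf M_T(G)$ have $(t,t')$ entry $G_{t-t'}(t/T)$. For a sequence of matrices, write $\mathbf M\sim G$ if $\mathbf M$ is bounded in operator norm and $\|\mathbf M-\mathbf M_T(G)\|_{\rm F}=o(T^{1/2})$ in Frobenius norm.

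This relation respects sums and products, turns transposition into conjugation, and implies $T^{-1}\operatorname{tr}\mathbf M\to\langle G,1\rangle$. For single harmonics these facts follow from uniform continuity between the jumps, since the jumps and the ends of the sample affect $O(1)$ rows. The general case follows by truncation.

The Fourier coefficients of $1/a$ decay geometrically, uniformly in $z$. The identity
$$\mathbf A_T^{-1}-\mathbf M_T(1/a)=\mathbf A_T^{-1}\{\mathbf I-\mathbf A_T\mathbf M_T(1/a)\}$$
gives $\mathbf A_T^{-1}\sim1/a$. Hence the covariance matrices of the groups satisfy $\Sigma_1\sim f$ and $\Sigma_2\sim f$, and $\mathbf N=T^{1/2}(\Sigma_2^{-1}-\Sigma_1^{-1})\sim v$. Also $Y_T=T^{-1/2}X'\mathbf QX$ with symmetric $\mathbf Q\sim F$. Therefore
$$E_1Y_T-E_2Y_T=T^{-1}\operatorname{tr}(\mathbf Q\Sigma_1\mathbf N\Sigma_2)\to\langle F,v\rangle_f.$$
In both groups the variance of $Y_T$ tends to $2\|F\|_f^2$, and its cumulants of order $k\ge3$ are $O(T^{1-k/2})$. The centred distribution functions thus converge uniformly to a normal one, which proves the first claim. The Bayes rule thresholds $X'\mathbf NX$, so the same calculation with $F=v$ proves the second.

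For (3.2), write $Y=\sum b_{\psi,j,k}I^\psi_{j,k}=X'\mathbf QX$ and $F=\sum b_{\psi,j,k}|\hat\psi_j|^2$. The Fourier coefficients of $F$ are the sums along the diagonals of $\mathbf Q$. Hence $\operatorname{tr}\{\mathbf Q\mathbf M_T(v)\}=\langle F,v\rangle$ and $\|F\|^2\le T\|\mathbf Q\|_{\rm F}^2$. As $T^{1/2}(\Sigma_1-\Sigma_2)\sim v$, we obtain
$$|E_1Y-E_2Y|\le\{\operatorname{eff}_K^{1/2}\|v\|+o(1)\}\|\mathbf Q\|_{\rm F}.$$
Finally, $\operatorname{Var}_1Y=2\|\mathbf Q\|_{\rm F}^2$. $\square$

### A.2 Preliminaries

From now on, functions on the circle are real and even, and null sets are ignored. Let $(g,F)=\int gF\,d\mu$, which may be a function of $z$. Let $\tau\omega=2\omega$; this map preserves $\mu$. Call $u$ *alternating* if $u(\omega+\pi)=-u(\omega)$. Define
$$\mathcal LF(\omega)=\tfrac12\{F(\omega/2)+F(\omega/2+\pi)\},\qquad F^{(m)}(\omega)=\tfrac12\{\mathcal L^mF(\omega)-\mathcal L^mF(\omega+\pi)\}.$$
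The *layer* $F^{(m)}$ collects the Fourier coefficients of $F$ at odd multiples of $2^m$. So
$$F=(F,1)+\sum_{m\ge0}F^{(m)}\circ\tau^m\tag{A.1}$$
is an orthogonal decomposition, and $(F,u\circ\tau^m)=(F^{(m)},u)$ for alternating $u$.

For any alternating $p$ with $|p|\le1$, define $R_j$ by (2.2). For $j\ge1$ we have $R_j=(1+p)\,R_{j-1}\circ\tau$. Thus $\mathcal LR_j=R_{j-1}$, $R_j^{(0)}=p\,R_{j-1}\circ\tau$ and $(R_j,1)=1$. For a finite sum $F=\sum_j\beta_jR_j$, with $s_m=\beta_0+\dots+\beta_m$, it follows that
$$F^{(m)}=p\sum_{i\ge0}\beta_{m+1+i}\,R_i\circ\tau=p\,\{(\mathcal L^{m+1}F)\circ\tau-s_m\}.\tag{A.2}$$

Let $V(p)$ be the closed span of the $R_j$, $j\ge0$, in $L^2(\mu)$. Let $\mathcal V(p)$ consist of the square integrable $F$ with $F(z,\cdot)\in V(p)$ for almost all $z$. For a wavelet, (2.2) gives
$$\sum_{i=j+1}^J2^{-i}|\hat\psi_i|^2=2^{-j}R_j-2^{-J}R_J,$$
and $\|2^{-J}R_J\|^2\le2^{-J}$ because $0\le R_J\le2^J$. So $V(p)$ is also the closed span of the $|\hat\psi_j|^2$. Consequently, $\{1-\operatorname{eff}(\mathcal W)\}\|v\|_f^2$ is the squared $\|\cdot\|_f$-distance from $v$ to $\sum_{p\in\mathcal W}\mathcal V(p)$.

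**Lemma A.1.** *(a) If $p$ is measurable and alternating with $|p|\le1/2$, there is a sequence of wavelets whose products $R_j$ converge in $L^2$ to those of $p$, for every $j$.*

*(b) If $u$ is bounded and alternating, there are wavelets $p_n$ such that the distance from $u\circ\tau^m$ to $V(p_n)$ tends to zero for every $m$.*

*Proof.* (a) Let $\tilde p_n$ be the Fejér means of $p$, let $c_n=\cos^{2n+1}\omega$, and put $p_n=c_n+(1-c_n^2)\tilde p_n$. Then $p_n(0)=1$ and $|p_n|\le1-(1-|c_n|)^2/2$, so $p_n$ is a wavelet. The $p_n$ are uniformly bounded and converge to $p$ in $L^2$, so the products converge too.

(b) For $p=\varepsilon u$, we have $(R_{m+1}-R_m)/\varepsilon=R_m\,u\circ\tau^m$. This tends uniformly to $u\circ\tau^m$ as $\varepsilon\to0$. Apply (a) and take a diagonal sequence. $\square$

### A.3 Proof of Theorem 3.1(i)

For square integrable $g(z,\omega)$, let $\sigma=\sigma(g)$ be the supremum, over wavelets $p$, of the norm of the unweighted orthogonal projection of $g$ on $\mathcal V(p)$. By Lemma A.1(a), $\sigma$ also bounds this norm for every measurable alternating $p$ with $|p|\le1/2$. Clearly $\|(g,1)\|\le\sigma$, and Lemma A.1(b) gives
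$$\|(g^{(m)},u)\|\le\sigma\|u\|\quad\text{for bounded alternating }u.\tag{A.3}$$

Let $P_t$ average in $\omega$ over the $2^t$ dyadic arcs of the circle. The factor $t^{-1}$ in the next lemma is the gain over (A.3). The proof borrows the device of a tower over a non-overlapping marker word from ergodic theory.

**Lemma A.2.** *For $t\ge2$ and $m\ge0$, we have $\|P_tg^{(m)}\|^2\le C(9/8)^m\,2^tt^{-1}\sigma^2$.*

*Proof.* A *cell* is a set $Q=I\cup(-I)\cup(\pi+I)\cup(\pi-I)$, where $I\subset(0,\pi/2)$ is one of the dyadic arcs. Let $\chi_Q$ be the even alternating function equal to 1 on $I$ and 0 off $Q$. Put $\phi=\int_0^1(P_tg^{(m)})^2dz$. Since $\mu(Q)=2^{2-t}$, (A.3) shows that on $Q$,
$$\phi=\|(g^{(m)},\chi_Q)\|^2/\mu(Q)^2\le2^t\sigma^2.\tag{A.4}$$
Let $L=\lfloor(t-3)/5\rfloor$. If $L<2$ or $m>L$, then $t\le C(9/8)^m$ and (A.4) suffices. So assume that $L\ge2$ and $m\le L$.

*Step 1: the filter.* Consider the binary digits of $\omega/2\pi$. The map $\tau$ deletes the first digit, addition of $\pi$ flips it, and negation flips all digits. Take a word $w_L\cdots w_1w_0$, where $w_1,\dots,w_L$ are digits and $w_0$ is a block of $4L+2$ digits. For $0\le\ell\le L$, let $A_\ell$ be the set of points that begin with $w_\ell\cdots w_0$ or its complement. For $1\le\ell\le L$, put
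$$A'_\ell=A_\ell+\pi,\qquad Z_\ell=\tau^{-1}A'_\ell.$$
Then $\tau^{-1}A_{\ell-1}$ is the disjoint union of $A_\ell$ and $A'_\ell$. With $\delta=\mu(A_0)$, each of $A_\ell,A'_\ell,Z_\ell$ has measure $\delta2^{-\ell}$. Each $Z_\ell$ is a union of cells, because $5L+3\le t$.

Call the word *good* if $A_0\cap\tau^{-s}A_0=\emptyset$ for $1\le s\le3L+2$. Failure at $s$ requires the first and the last $4L+2-s$ digits of $w_0$ to be equal or complementary. A uniformly random word is therefore bad with probability at most $2^{2-L}$.

Fix a good word. The sets $A_\ell,A'_\ell,Z_\ell$, $1\le\ell\le L$, are then pairwise disjoint. Given signs $\eta_Q=\pm1$, define an even alternating function by
$$p=\tfrac12\ \text{ on }A_\ell,\qquad p=-\tfrac12\ \text{ on }A'_\ell,\qquad p=\tfrac12\eta_Q\chi_Q\ \text{ on }Q\subset Z_\ell\qquad(1\le\ell\le L),$$
and $p=0$ elsewhere.

Every point in the support of $p$ reaches $A_0$ within $L+1$ steps. By goodness, an orbit $\omega,\tau\omega,\dots,\tau^{2L+1}\omega$ therefore meets that support in at most one run. This run is a consecutive part of one of the itineraries
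$$Z_\ell,A'_\ell,A_{\ell-1},\dots,A_1\qquad\text{or}\qquad A_L,\dots,A_1.\tag{A.5}$$

*Step 2: nearly orthogonal elements of $V(p)$.* For $0\le j\le2L$, put
$$G_j=-\tfrac32R_j+\tfrac52R_{j+1}-R_{j+2}=R_j\,\zeta\circ\tau^j,\qquad\zeta=\tfrac32p-(1+p)\,p\circ\tau.$$
We have $|\zeta|\le3/2$. The function $\zeta$ vanishes on $A_2,\dots,A_L$, and its support has measure at most $6\delta$. Write $G_j=G'_j+G''_j$, where $G'_j$ is the restriction of $G_j$ to $\tau^{-j}A_1$.

Where $G''_j\ne0$, the point $\tau^j\omega$ lies in some $Z_\ell$ or $A'_\ell$, or immediately precedes the run. There $R_j\le3/2$, and so $\|G''_j\|^2\le C\delta$.

The $G'_j$ have disjoint supports. For $\omega\in\tau^{-j}A_1$, take the largest $\ell\le\min(j+1,L)$ with $\tau^{j+1-\ell}\omega\in A_\ell$. By (A.5), $R_j(\omega)\le(3/2)^{\ell-1}$. Hence
$$\|G'_j\|^2\le C\sum_{\ell\le j+1}\delta2^{-\ell}(9/4)^\ell\le C\delta(9/8)^j.$$
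Using orthogonality for the $G'_j$ and the Cauchy inequality for the $G''_j$, we get $\|\sum_jc_jG_j\|^2\le C\delta\sum_j(9/8)^jc_j^2$ for all real $c_j$. Apply the dual inequality to the projection of $g(z,\cdot)$ on $V(p)$, and integrate over $z$. For every choice of signs, this gives
$$\sum_{j=0}^{2L}(8/9)^j\|(g,G_j)\|^2\le C\delta\sigma^2.\tag{A.6}$$

*Step 3: dependence on the signs.* By (A.5), $R_j$ is affine in the vector of signs for $j\le2L+2$. For $Q\subset Z_\ell$, the coefficient of $\eta_Q$ in $R_j$ is
$$\tfrac12\sum_{i\ge0}\lambda(j-1-i)\,\chi_Q\circ\tau^i,$$
where $\lambda(n)=0$ for $n<0$, $\lambda(0)=1$, and $\lambda(n)=\frac12(3/2)^{\min(n,\ell)-1}$ for $n\ge1$.

Let $\ell\ge2$. The quantity $\frac12\{-\frac32\lambda(n-1)+\frac52\lambda(n)-\lambda(n+1)\}$ equals $-\frac12,\,1,\,-\frac12$ at $n=-1,0,1$. It equals $\frac1{12}(3/2)^\ell$ at $n=\ell$, and vanishes otherwise. So for $j=\ell+m$, the coefficient of $\eta_Q$ in $(g,G_j)$ is
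$$\tfrac1{12}(3/2)^\ell\,(g^{(m)},\chi_Q)+\big(g^{(j)}-\tfrac12g^{(j-1)}-\tfrac12g^{(j+1)},\,\chi_Q\big).$$
By (A.3), the second term has norm at most $2\sigma\mu(Q)^{1/2}$.

Now take independent uniform signs. The sum of the squared norms of these coefficients is at most $E_\eta\|(g,G_j)\|^2$, so
$$\frac{(9/4)^\ell}{144}\sum_{Q\subset Z_\ell}\|(g^{(m)},\chi_Q)\|^2\le2E_\eta\|(g,G_{\ell+m})\|^2+8\sigma^2\delta2^{-\ell}.$$
By (A.4), the sum on the left equals $2^{2-t}\delta2^{-\ell}\bar\phi_\ell$, where $\bar\phi_\ell$ is the mean of $\phi$ over $Z_\ell$. Together with (A.6), this yields
$$\sum_{\ell=2}^L\bar\phi_\ell\le C(9/8)^m2^t\sigma^2.$$

*Step 4: averaging over the word.* For a bad word, the last sum is at most $L2^t\sigma^2$ by (A.4). For a uniformly random word, every point lies in $Z_\ell$ with probability $\delta2^{-\ell}$. So $\bar\phi_\ell$ has expectation $\int\phi\,d\mu=\|P_tg^{(m)}\|^2$. Therefore
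$$(L-1)\|P_tg^{(m)}\|^2\le\{C(9/8)^m+L2^{2-L}\}\,2^t\sigma^2,$$
which proves the lemma. $\square$

**Lemma A.3.** *For a pair of order $q\ge2$ with $B$ segments, and every square integrable $g$, we have $\langle g,v\rangle^2\le C\rho\,\sigma(g)^2\|v\|^2$.*

*Proof.* The layer $v^{(m)}$ has degree at most $d=2^{-m}q$, and vanishes unless $d\ge1$. The Poincaré and Bernstein inequalities give $\|v^{(m)}-P_tv^{(m)}\|\le Cd2^{-t}\|v^{(m)}\|$. With $t_0=\lceil\log_2(4d)\rceil$, write
$$\langle g^{(m)},v^{(m)}\rangle=\langle P_{t_0}g^{(m)},v^{(m)}\rangle+\sum_{t\ge t_0}\langle P_{t+1}g^{(m)},\,v^{(m)}-P_tv^{(m)}\rangle.$$
By Lemma A.2, the square of this is at most $C(9/8)^m(d/t_0)\sigma^2\|v^{(m)}\|^2$. Since $\log_2q\le(m+1)t_0$,
$$(9/8)^md/t_0\le(m+1)(9/16)^m\nu\le C(2/3)^m\nu.$$

Also, the functions $v^{(m)}(z,\cdot)$ span a space of dimension at most $B$. Applying (A.3) to an orthonormal basis of that space gives $\langle g^{(m)},v^{(m)}\rangle^2\le B\sigma^2\|v^{(m)}\|^2$. By (A.1) and the Cauchy inequality,
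$$\langle g,v\rangle^2\le C\Big[1+\sum_{m\ge0}\min\{B,(2/3)^m\nu\}\Big]\sigma^2\|v\|^2.$$
The bracket is at most $C\nu$ if $B\ge\nu$, and at most $CB\{1+\log(\nu/B)\}$ otherwise. In both cases it is at most $C\rho$. $\square$

We now choose the wavelets one at a time, using the usual greedy recursion [DeVore and Temlyakov (1996)]. Let $u_k$ be the residual of $v$ after $\langle\cdot,\cdot\rangle_f$-projection on the closed sum of the first $k$ spaces $\mathcal V(p)$. Put $x_k=\|u_k\|_f^2/\|v\|_f^2$, so that $x_0=1$. We may stop if $x_k=0$.

Otherwise take $g=u_kf^2$, for which $\langle g,v\rangle=\|u_k\|_f^2$. Lemma A.3 provides a wavelet $p$ and a nonzero $F\in\mathcal V(p)$ with
$$\frac{\langle u_k,F\rangle_f^2}{\|F\|_f^2}\ge\frac{\|u_k\|_f^4\,\|F\|^2}{C\rho\,\|v\|^2\|F\|_f^2}\ge\frac{\|u_k\|_f^4}{C\kappa^2\rho\,\|v\|_f^2}.$$
Adding this wavelet gives $x_{k+1}\le x_k-x_k^2/(C\kappa^2\rho)$, and hence $x_{k+1}^{-1}\ge x_k^{-1}+(C\kappa^2\rho)^{-1}$. Therefore $\operatorname{eff}_K\ge1-x_K\ge K/(K+C\kappa^2\rho)$. $\square$

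### A.4 Proof of Theorem 3.1(ii)

The following lemma combines standard tools.

**Lemma A.4.** *Let $\Theta$ be a nonzero polynomial map of degree at most three from $\mathbb R^d$ to a Euclidean space, with image symmetric about the origin. Let $\mathcal S$ be the set of its nonzero values, normalized to unit length, and let $W(y)=\sup_{s\in\mathcal S}s\cdot y$. If $U$ is a linear isometry into that space and $\xi$ is standard Gaussian, then $EW(U\xi)^2\le Cd$.*

*Proof.* Any $k\ge d$ polynomials of degree at most three in $d$ variables take at most $(24ek/d)^d$ sign patterns in $\{-,0,+\}^k$ [Warren (1968), in the form given by Goldberg and Jerrum (1995)]. So the half-spaces $\{y:s\cdot y>0\}$, $s\in\mathcal S$, have VC dimension at most $10d$.

Under any probability measure, a class of VC dimension at most $D$ has at most $e(D+1)(2e/\varepsilon)^D$ members whose pairwise symmetric differences have measure above $\varepsilon$ [Haussler (1995)]. For our half-spaces, the standard Gaussian measure of the symmetric difference is $\angle(s,s')/\pi\ge|s-s'|/\pi$. The Euclidean $\varepsilon$-entropy of $\mathcal S$ is therefore at most $Cd\log(C/\varepsilon)$.

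The entropy integral of Dudley (1967) now gives $EW(U\xi)\le C\sqrt d$. As $W$ is 1-Lipschitz, the Gaussian Poincaré inequality bounds the variance by one. $\square$

Let $B$ be finite. Take integers $M\ge1$ and $r\ge2$ with $M+r=\lfloor\log_2q\rfloor+2$, and put $n=2^r$. Let $f=1$. On the $b$th of $B$ equal intervals, let $v$ equal
$$v_b(\omega)=\sqrt2\sum_{m=0}^{M-1}\ \sum_{\substack{0<s<n/2\\ s\text{ odd}}}\xi_{bms}\cos(2^ms\omega).$$
This has degree at most $q$. The vector $\xi$ has $BMn/4$ entries, and $\sum_b\|v_b\|^2=|\xi|^2$.

For a point $\theta$ of the circle, put $\omega_k=\theta+2\pi k/n$, $0\le k<n$. By discrete orthogonality of the cosines, the map
$$U_\theta\xi=n^{-1/2}\big(v_b^{(m)}(\omega_k)\big)_{b,\,m<M,\,k}$$
is a linear isometry.

Take any $K$ wavelets. In computing their efficiency we may average a symbol over each interval. So it suffices to consider functions $F_b(\omega)$, $b\le B$, each a finite linear combination of the $R_j$ of these wavelets. Put
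$$\mathbf F(\theta)=n^{-1/2}\big(F_b^{(m)}(\omega_k)\big)_{b,\,m<M,\,k}.$$
We claim that this vector has few degrees of freedom, however long the filters are and however many scales are used.

Consider the contribution $\sum_j\beta_{b,j}R_j$ of one wavelet to $F_b$. For all but finitely many $\theta$, no $R_{r-1}(2\omega_k)$ vanishes. By (A.2), the $m$th layer of the contribution at $\omega_k$ then equals
$$x_k\Big\{\sum_{i=0}^{r-2}\beta_{b,m+1+i}\,y_{i,k}+\gamma_{b,m}\Big\},$$
where
$$x_k=p(\omega_k)R_{r-1}(2\omega_k),\qquad y_{i,k}=\frac1{R_{r-1-i}(2^{i+1}\omega_k)},\qquad\gamma_{b,m}=\sum_{i\ge r-1}\beta_{b,m+1+i}R_{i-r+1}(2^r\theta).$$
The value $y_{i,k}$ depends on $k$ only modulo $n2^{-i-1}$, so there are fewer than $n$ variables $y$. There are $n$ variables $x$, at most $B(M+r)$ variables $\beta$, and $BM$ variables $\gamma$.

Treat all these variables as free, and add the $K$ contributions. Then $\mathbf F(\theta)$ lies in the image of a cubic map $\Theta$ in
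$$d\le K\{2n+B(2M+r)\}$$
variables. This map depends on neither $\theta$ nor the wavelets. Its image is symmetric, as one sees by changing the sign of every $x_k$.

With $W$ as in Lemma A.4,
$$\Big|\sum_b(F_b,v_b)\Big|=\Big|\int\mathbf F(\theta)\cdot U_\theta\xi\,d\mu(\theta)\Big|\le\Big(\sum_b\|F_b\|^2\Big)^{1/2}\Big(\int W(U_\theta\xi)^2d\mu(\theta)\Big)^{1/2}.$$
Thus $\operatorname{eff}_K\,|\xi|^2\le\int W(U_\theta\xi)^2d\mu(\theta)$. For standard Gaussian $\xi$, the integral has expectation at most $Cd$, while $E|\xi|^2=BMn/4$. Hence some $\xi\ne0$ gives
$$\operatorname{eff}_K\le\frac{Cd}{BMn}\le CK\Big(\frac1{BM}+\frac{2^M}{M\nu}\Big).$$

If $B\ge\nu/2$, take $M=1$ and use $\rho\le\nu$. If $B<\nu/2$, take $M=\lfloor\log_2(\nu/B)\rfloor$. This is allowed because $\nu\le q$, and it gives $\operatorname{eff}_K\le CK/(BM)\le CK/\rho$. For $B=\infty$, use the pair constructed for $q$ segments. $\square$

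### A.5 Proof of Theorem 3.2

The functions $v^{(m)}(z,\cdot)$, over all $m$ and $z$, are alternating cosine polynomials of degree at most $q$. At most $B(1+\lfloor\log_2q\rfloor)$ of them are distinct and nonzero. Their span therefore has dimension at most $K$. Apply Lemma A.1(b) to each element of a basis. Since every $V(p)$ contains the constants, (A.1) gives $\operatorname{eff}_K=1$.

Now let $f=1$ and $v=\cos2\omega+\cos3\omega$, and suppose that $\operatorname{eff}_1=1$. Then $v$ is an $L^2$ limit of functions $F_n$, each a finite combination of the $R_j$ of one wavelet $p_n$. We have $\mathcal Lv=\cos\omega$ and $\mathcal L^2v=0$. By (A.2) with $m=0,1$, there are real $x_n,y_n$ such that, in $L^2$,
$$p_n(\cos2\omega-x_n)\to\cos3\omega,\qquad u_n:=y_np_n\to\cos\omega.$$
As $|p_n|\le1$, the second limit implies $\liminf|y_n|\ge1$. The first can be written
$$y_n^{-1}u_n\cos2\omega-(x_n/y_n)u_n\to2\cos\omega\cos2\omega-\cos\omega.$$
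The functions $u_n\cos2\omega$ and $u_n$ have linearly independent limits. So $y_n^{-1}\to2$, a contradiction. $\square$

### A.6 Proof of Theorem 3.3

The wavelet $\mathcal D_N$ has
$$p_N(\omega)=\int_0^{\cos\omega}(1-y^2)^{N-1}dy\Big/\int_0^1(1-y^2)^{N-1}dy,\tag{A.7}$$
which has degree exactly $2N-1$ [see Daubechies (1992), Chapter 6].

(i) Let $V=\sum_{N\le K}V(p_N)$. We show by induction on $m$ that $\cos(2^mn\omega)\in V$ whenever $n$ is odd and $3^mn\le2K-1$.

For such $n=2N-1$, take $F=R_{m+1}-R_m$ for the wavelet $p_N$. It has mean zero, its $m$th layer is $p_N$, and its higher layers vanish. For $i<m$, its $i$th layer has degree at most $(2^{m-i+1}-1)n\le3^{m-i}n$. So $F^{(i)}\circ\tau^i\in V$ by the induction hypothesis, and hence $p_N\circ\tau^m\in V$. The same holds for all smaller $N$. Since $p_1,\dots,p_N$ span the alternating cosine polynomials of degree at most $n$, the induction is complete.

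If $2^mn\le q$, then $3^mn\le q^{\log_23}$. So $V$ contains every cosine polynomial of degree at most $q$, and the pooled efficiency is one. In particular, $v$ cannot be $\langle\cdot,\cdot\rangle_f$-orthogonal to all the $\mathcal V(p_N)$, $N\le K$.

(ii) We may assume that $q\ge60$. Put $J=\lfloor(q/60)^{1/2}\rfloor$ and $d=J^2+1\le q/30$. By counting dimensions, there is a polynomial $h\ne0$ of degree at most $d$ such that
$$v=(1-\cos\omega)^{q-d}h(\cos\omega)$$
is orthogonal to 1 and to $R_1,\dots,R_J$ for each of $p_1,\dots,p_J$. Normalize so that $\sup|v|=1$, and take $f=1$.

On $[-1,-3/4]$ we have $|h|\le(4/7)^{q-d}$. The extremal property of Chebyshev polynomials then gives $|h|\le30^d(4/7)^{q-d}$ on $[-1,1]$. So, where $\cos\omega\ge-1/2$,
$$|v|\le30^d(6/7)^{q-d}\le e^{-q/30}.$$
Where $\cos\omega<-1/2$, (A.7) gives $1+p_N\le N(3/4)^{N-1}$. Since $R_j\ge0$ and $(R_j,1)=1$, it follows that
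$$|(v,R_j)|\le e^{-q/30}+N(3/4)^{N-1},\qquad j\ge1.\tag{A.8}$$

The right side of (A.7) is odd in $\cos\omega$ and concave for $\cos\omega\in[0,1]$. Hence $p_N(\omega)\cos\omega\ge\cos^2\omega$, and
$$\mathcal L\{(1+p_N)(1-\cos)\}(\omega)=1-p_N(\omega/2)\cos(\omega/2)\le(1-\cos\omega)/2.$$
By induction, $(R_j,1-\cos)\le2^{-j}$. As $v(0)=v'(0)=0$, Bernstein's inequality gives $|v|\le3q^2(1-\cos\omega)$. Therefore
$$|(v,R_j)|\le3q^22^{-j}.\tag{A.9}$$

Use (A.9) for $j>J$, use (A.8) for $1\le j\le J<N$, and use orthogonality in the remaining cases. Uniformly in $N$, we obtain
$$\sum_{j\ge0}|(v,R_j)|\le C\exp(-c\sqrt q).$$

Finally, let $F=\sum_j\beta_jR_j$ be a finite sum. Since $\|p_N\|\ge2^{-1/2}$, (A.2) gives $|s_m|\le3\|F\|$, and so $|\beta_j|\le6\|F\|$. Hence $|(F,v)|\le C\exp(-c\sqrt q)\|F\|$. Also $\|v\|^2\ge1/(2q+1)$, because $v$ has degree at most $q$ and $\sup|v|=1$. Substitution in (3.1) proves (ii). $\square$

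## References

Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Annals of Statistics*, **28**, 1762–1794.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* Philadelphia: SIAM.

DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, **5**, 173–187.

Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, **1**, 290–330.

Fryzlewicz, P. and Ombao, H. (2009). Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association*, **104**, 299–312. (We refer to the manuscript of December 2007.)

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131–148.

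Gott, A. and Eckley, I. (2013). A note on the effect of wavelet choice on the estimation of the evolutionary wavelet spectrum. *Communications in Statistics – Simulation and Computation*, **42**, 393–406.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, **69**, 217–232.

Krzemieniewska, K., Eckley, I. and Fearnhead, P. (2014). Classification of non-stationary time series. *Stat*, **3**, 144–157.

Maharaj, E. and Alonso, A. (2007). Discrimination of locally stationary time series using wavelets. *Computational Statistics and Data Analysis*, **52**, 879–895.

Mallet, Y., Coomans, D., Kautsky, J. and De Vel, O. (1997). Classification using adaptive wavelets for feature extraction. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **19**, 1058–1066.

Nason, G., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *Journal of the Royal Statistical Society, Series B*, **62**, 271–292.

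Neumann, J., Schnörr, C. and Steidl, G. (2005). Efficient wavelet adaptation for hybrid wavelet–large margin classifiers. *Pattern Recognition*, **38**, 1815–1830.

Qian, C., Ding, X. and Li, L. (2025). Structural classification of locally stationary time series based on second-order characteristics. arXiv:2507.04237.

Saito, N. and Coifman, R. (1995). Local discriminant bases and their applications. *Journal of Mathematical Imaging and Vision*, **5**, 337–358.

Sakiyama, K. and Taniguchi, M. (2004). Discriminant analysis for locally stationary processes. *Journal of Multivariate Analysis*, **90**, 282–300.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.

Zhang, G. and Taniguchi, M. (1994). Discriminant analysis for stationary vector time series. *Journal of Time Series Analysis*, **15**, 117–126.
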